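# On Learning Transport Maps for Sampling without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned transport map can precondition a local sampler or generate independent proposals. The second use is unaffected by energy barriers, but it needs an accurate map. We determine what accuracy can be learned when the target is not assumed log-concave. For densities on $\mathbb R^d$ with bounded log-Hessian, bounded log-Sobolev constant and mean of norm at most $\sqrt d$, the best Kullback–Leibler error attainable from $n$ samples is of order $d(\log d/\log n)^2$, for $\mathrm{poly}(d)\le n\le\exp(c\sqrt d\log d)$. The upper bound extends to mixtures of such targets, whatever the barriers between them. If draws are counted and computation is not, training a proposal and then sampling with it costs $\exp(\Theta(d^{1/3}\log^{2/3}d))$. We also show that a spectral gap cannot replace the log-Sobolev inequality. At condition number $(\log d)^{5/6}$, constant error takes $\exp(d^{1/2+o(1)})$ samples under a log-Sobolev inequality and at least $\exp(cd/\log d)$ under a Poincaré inequality.

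## 1. Introduction

Suppose that a map $T$ pushes the standard Gaussian forward to a density $q$ close to a target $\pi$. One can run a local Markov chain in the coordinates provided by $T$ (*neutra-MCMC*). One can also draw from $q$ and correct the draws, by importance sampling (*neural-IS*) or by a Metropolis–Hastings rule (*flow-MCMC*).

Grenioux et al. (2023) compared these strategies. In their experiments, independent proposals coped with multimodality up to moderately high dimension and then deteriorated. Their mixing bound for the independent Metropolis–Hastings (IMH) sampler takes the quality of $q$ as given and assumes a strongly log-concave target. The loss of quality with dimension enters their conclusions as an empirical rule.

This leaves a basic question. Flows are meant for targets that are far from log-concave, and an arbitrary smooth density takes exponentially many samples to learn. Which property of a non-convex target makes a good proposal learnable? A natural candidate is fast mixing of a local sampler within each mode. We show that the answer depends on what is meant by fast.

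- **A log-Sobolev inequality is enough.** At fixed condition number, smooth log-Sobolev targets can be learned to constant error from $\exp(O(\sqrt d\log d))$ samples. No convexity, parametric form or regular exact transport is assumed (Section 3.1).
- **Barriers do not change the rate.** The same bound holds for mixtures of up to $\exp(d^{1/3})$ such targets, each deformed by an unknown flow from a known finite family (Section 3.2).
- **The rate is sharp.** It fixes the total cost of sampling with frozen independent proposals at $\exp(\Theta(d^{1/3}\log^{2/3}d))$ (Section 3.3).
- **A spectral gap is not enough.** At condition number $(\log d)^{5/6}$, where log-Sobolev targets still take $\exp(d^{1/2+o(1)})$ samples, Poincaré targets can require $\exp(cd/\log d)$ (Section 4).

The first and last points are the main results. All upper bounds are statistical: they count draws from the target and from the proposal, and they leave computation unrestricted.

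## 2. Background

Throughout, $c,C>0$ are absolute constants that may change from line to line. We write $\gamma$ for the standard Gaussian, $\gamma_t=\mathcal N(0,tI)$ and $\mu_t=\mu*\gamma_t$.

### 2.1. Targets

**Assumption 2.1.** The target is a probability density $\pi=e^{-V}$ on $\mathbb R^d$ with $V\in C^2$, $\|\nabla^2V\|_{\rm op}\le\kappa$ everywhere, and $|\mathbb E_\pi X|\le\sqrt d$.

Among these targets, $\mathcal L_\kappa$ consists of those satisfying the log-Sobolev inequality, and $\mathcal P_\kappa$ of those satisfying the Poincaré inequality:
$$\mathrm{KL}(\mu\|\pi)\le\frac12\int\Big|\nabla\log\frac\mu\pi\Big|^2d\mu\quad\text{(LSI)},\qquad\operatorname{Var}_\pi g\le\int|\nabla g|^2d\pi\quad\text{(PI)}.$$
The constants are normalized by a dilation, so $\kappa$ is a condition number.

We have $\mathcal L_\kappa\subset\mathcal P_\kappa$, and Langevin Monte Carlo runs in time polynomial in $d$ and $\kappa$ on both classes (Vempala & Wibisono, 2019; Chewi et al., 2022). For a large constant $\kappa$, the class $\mathcal L_\kappa$ already contains products of double wells, which have $2^d$ local maxima.

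### 2.2. Training and sampling with a learned proposal

**Training.** A *training rule with budget $n$* receives $n$ independent samples from $\pi$ and an $n$-bit message, and returns a distribution $q$. The message may depend arbitrarily on $\pi$, the samples and the rule's own randomness. It can encode adaptive finite-precision evaluations of $V$ and $\nabla V$, or the weights of any flow stored in $n$ bits.

Our lower bounds allow the message, while our upper bounds use only the samples. The upper bounds return a positive density, which is the push-forward of $\gamma$ by its Knothe–Rosenblatt map. For a class $\mathcal F$, let $\mathsf N(\mathcal F)$ be the least budget at which some rule achieves $\sup_{\pi\in\mathcal F}\mathbb E\,\mathrm{KL}(\pi\|q)\le1$.

**Sampling.** A *proposal sampler* freezes $q$, draws $n$ independent points from it, and returns one of them. It may use any information about $\pi$ to choose. This includes importance resampling, and IMH or iterated resampling (i-SIR) started from $q$.

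Let $\mathsf{Cost}(\mathcal F)$ be the least $n$ for which some training rule with budget $n$ and some sampler with $n$ proposals have the following property. For every $\pi\in\mathcal F$, with probability at least $2/3$ over training, the conditional law of the output is within total variation $1/4$ of $\pi$.

**Failure of a proposal.** We say that $q$ *misses $\pi$ at level $\Delta$* if some set $A$ satisfies
$$\pi(A)\ge0.9,\qquad q(A)\le e^{-\Delta}.\tag{1}$$
In that case $\mathrm{KL}(\pi\|q)\ge0.9\Delta-\log2$. The output law of a proposal sampler is at most $nq$, so the sampler needs $n\ge e^\Delta/2$.

## 3. New learning rates under a log-Sobolev inequality

### 3.1. The log-Sobolev class is small

**Theorem 3.1 (Covering without convexity).** *Let $d\ge2$, $1\le\kappa\le d$, and let $1\le k\le d$ be an integer. Then $\mathcal L_\kappa$ can be partitioned into at most $\exp(d^{Ck})$ cells such that any two targets in the same cell satisfy*
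$$\mathrm{KL}(\pi\|\pi')\le A_\kappa\frac d{k^2},\qquad A_\kappa=(2\kappa)^{C\kappa}.$$

The proof is in Appendix A. The gradient $\nabla V$ is well approximated by the first $d^{O(k)}$ eigenfunctions of the Langevin generator of $\pi$, but these eigenfunctions depend on the unknown target. One could try instead to represent $\pi$ as a function of the Gaussian noise that drives its Langevin dynamics. Without convexity, the available Lipschitz bound for that function grows to $d^{\Theta(\kappa)}$ over the mixing time, which is useless.

We run the dynamics for a bounded time only, starting from *another member of the class*. The run contracts the error, and its low frequencies can be recorded in the eigenbasis of the starting measure. We then restart from any member of the class with the same record. Each restart loses a constant factor, which the contraction absorbs, and it resets the Lipschitz constant.

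### 3.2. Energy barriers do not affect the rate

Let $\mathcal T$ be a known nonempty family of at most $2^B$ diffeomorphisms. Examples are a grid of translations, or all flows of one architecture with $B$ bits of weights. Let $\mathcal M_\kappa(\ell,\mathcal T)$ be the set of mixtures
$$\pi=\sum_{j=1}^\ell w_j\,(T_j)_\#\pi^j,\qquad T_j\in\mathcal T,\quad\pi^j\in\mathcal L_\kappa.$$
Neutra-MCMC would be efficient on each component if it were given the right flow. The flows, weights and components are all unknown to the learner.

**Theorem 3.2 (Learning rate).** *Let $d\ge2$, $1\le\kappa\le d$, $d^C\le n\le e^d$ and $\ell,B\le n^{1/4}$. There is an estimator $q$ based on $n$ samples such that*
$$\sup_{\pi\in\mathcal M_\kappa(\ell,\mathcal T)}\mathbb E\,\mathrm{KL}(\pi\|q)\le(2\kappa)^{C\kappa}\,d\Big(\frac{\log d}{\log n}\Big)^2.$$

The proof is in Appendix B. The samples come from the whole mixture, so the theorem does not address the discovery of modes from energy evaluations.

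### 3.3. The dimension sets the cost of flow-MCMC

Theorem 3.2 is sharp, because small perturbations of a Gaussian already force its rate.

**Proposition 3.3.** *Let $d$ be large and $d\le n\le\exp(c\sqrt d\log d)$. For every training rule with budget $n$, some $\pi\in\mathcal L_2$ is missed, with probability at least $0.9$, at level $\max\{50,\,cd(\log d/\log n)^2\}$.*

The proof is in Appendix C. Balancing training against sampling gives the following.

**Corollary 3.4.** *Fix $\kappa\ge2$. Let $\mathcal F$ be $\mathcal L_\kappa$, or $\mathcal M_\kappa(\ell,\mathcal T)$ with $\ell,B\le\exp(d^{1/3})$. As $d\to\infty$,*
$$\log\mathsf N(\mathcal F)\asymp_\kappa\sqrt d\log d,\qquad\log\mathsf{Cost}(\mathcal F)\asymp_\kappa d^{1/3}(\log d)^{2/3}.$$

In the worst case, it is therefore much cheaper to stop training early and tolerate many rejections than to train to constant error.

## 4. A spectral gap does not give the same rates

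**Theorem 4.1.** *Let $d$ be large, $\kappa=(\log d)^{5/6}$ and $d\le n\le\exp(cd/\log d)$. For every training rule with budget $n$, some $\pi\in\mathcal P_\kappa$ is missed, with probability at least $0.9$, at level*
$$\max\Big\{50,\ \frac{c\,d}{\log n\,\log d}\Big\}.$$

At this value of $\kappa$ we have $(2\kappa)^{C\kappa}=d^{o(1)}$, so the two inequalities are separated at the same condition number.

**Corollary 4.2.** *For $\kappa=(\log d)^{5/6}$ and $d\to\infty$,*
$$\log\mathsf N(\mathcal L_\kappa)=d^{1/2+o(1)},\qquad\log\mathsf N(\mathcal P_\kappa)\ge cd/\log d,$$
$$\log\mathsf{Cost}(\mathcal L_\kappa)=d^{1/3+o(1)},\qquad\log\mathsf{Cost}(\mathcal P_\kappa)\ge c\sqrt{d/\log d}.$$

The proof of Theorem 4.1 is in Appendix D. We take $b$ deep double wells, each storing a bit that flips at a rate of roughly $1/b$. The axis of each well is an *unoriented* line determined by other variables. Moving those variables around a loop reverses several axes at once. The bits are then observable only through parities indexed by the words of an error-correcting code.

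Every nonzero codeword involves a constant fraction of the bits, so every observable parity relaxes quickly. This gives the spectral gap. Yet the space still splits into at least $2^{b/2}$ well-separated regions, whose weights can be perturbed separately and must all be learned.

## 5. Related Works

**Scaling of flow-based samplers.** Del Debbio et al. (2021) and Abbott et al. (2022) study the growth of training costs empirically. Koehler et al. (2021) prove depth lower bounds for invertible architectures. Given a proposal, Chatterjee & Diaconis (2018) relate the cost of importance sampling to $e^{\mathrm{KL}}$. For a Gaussian proposal with $L$-Lipschitz log-weight, Vence-Nogueira (2026) shows that the optimal query complexity is $\Theta(Le^{L^2/8})$. These last two results take the quality of the proposal as an input.

**Density estimation in high dimension.** Wang & Marzouk (2022) obtain classical nonparametric rates for transport estimators. General log-concave densities need exponentially many samples (Kur et al., 2019). Koehler et al. (2023) use a log-Sobolev inequality to turn score error into KL error within a given model class.

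The closest work is that of Bizeul & Klartag (2025). They study the entropy and regression of Lipschitz functions under log-concave measures with subexponentially many samples, using polynomial approximation; see also arXiv:2612.44755 for strongly log-concave measures. Lemma A.2 and Proposition 3.3 are in the spirit of their entropy bounds. Here the measure itself is the object to be learned, and it need not be log-concave. We know of no earlier subexponential bound for the whole class $\mathcal L_\kappa$.

**Tools.** Repeatedly halving a covering radius is the local entropy method of Le Cam (1973) and Birgé (1983). Eigenvalue counts from hypercontractivity appear in Milman (2018), among others. The conditional expectation operator in Lemma A.4 was studied by Klartag & Putterman (2023). The passage from a cover to an estimator is that of Yang & Barron (1999). It is classical that good codes give expanding quotients of the cube (Alon & Roichman, 1994; Khot & Naor, 2006). Our contribution in Section 4 is to realize such a quotient by a smooth Euclidean density with sublogarithmic condition number.

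## 6. Conclusion

Table 1 collects the results. For learned proposals, the relevant property of a mode is the log-Sobolev inequality. Convexity is unnecessary, and a spectral gap gives strictly less.

**Table 1. Summary of findings.**

| Targets | Langevin sampler | $\log\mathsf N$ | $\log\mathsf{Cost}$ |
|---|---|---|---|
| LSI, fixed $\kappa\ge2$ | polynomial | $\Theta(\sqrt d\log d)$ | $\Theta(d^{1/3}\log^{2/3}d)$ |
| Mixtures as in Corollary 3.4 | depends on barriers | $\Theta(\sqrt d\log d)$ | $\Theta(d^{1/3}\log^{2/3}d)$ |
| LSI, $\kappa=(\log d)^{5/6}$ | polynomial | $d^{1/2+o(1)}$ | $d^{1/3+o(1)}$ |
| PI, $\kappa=(\log d)^{5/6}$ | polynomial | $\Omega(d/\log d)$ | $\Omega(\sqrt{d/\log d})$ |

Three questions remain open: whether the estimator can be computed in time polynomial in its sample size, whether $A_\kappa$ can be made polynomial in $\kappa$, and whether Theorem 4.1 holds for constant $\kappa$.

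## A. Covering the log-Sobolev class

Let $\nu\in\mathcal L_\kappa$ on $\mathbb R^p$, with mean $\bar x$. Let $P_t$ be the semigroup generated by $L_\nu=\Delta+\nabla\log\nu\cdot\nabla$. We use the following consequences of (LSI), all found in Bakry et al. (2014):

- $\operatorname{Cov}\nu\preceq I$ and $\mathbb E_\nu e^{\langle a,X-\bar x\rangle}\le e^{|a|^2/2}$;
- Talagrand's inequality, $W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\nu)$;
- hypercontractivity, $\|P_tf\|_{1+e^{2t}}\le\|f\|_2$.

Define
$$\|g\|_{-1,\nu}=\sup\Big\{\int g\varphi\,d\nu:\ \int(\varphi^2+|\nabla\varphi|^2)\,d\nu\le1\Big\}=\langle g,(1-L_\nu)^{-1}g\rangle^{1/2}.$$
For vector-valued $g$, we sum the squared norms of the coordinates.

### A.1. There are few low frequencies

**Lemma A.1.** *The operator $-L_\nu$ has discrete spectrum, with at most $N=3(120\kappa p)^k$ eigenvalues in $[0,k]$.*

*Proof.* Wang's (1997) Harnack inequality, with curvature bound $-\kappa$, states that for $f\ge0$ and $\alpha>1$,
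$$(P_1f(x))^\alpha\le P_1(f^\alpha)(y)\exp\Big(\frac{\alpha\kappa|x-y|^2}{2(\alpha-1)(1-e^{-2\kappa})}\Big).$$
Take $\alpha=16\kappa p$, so that the exponent is at most $2\kappa|x-y|^2$. Move the exponential to the left, integrate in $y$ against $\nu$, and apply Jensen's inequality. This gives
$$P_1f(x)\le\|f\|_\alpha\exp\big((|x-\bar x|^2+p)/(8p)\big).$$
Choose $t$ with $1+e^{2t}=\alpha$. By hypercontractivity, the same bound holds for $|P_{1+t}f(x)|$ with $\|f\|_2$ in place of $\|f\|_\alpha$. Hence
$$\|P_{1+t}\|_{\rm HS}^2\le e^{1/4}\int e^{|x-\bar x|^2/(4p)}d\nu\le e^{1/4}\Big(1-\frac1{2p}\Big)^{-p/2}\le3,$$
where the middle step uses the sub-Gaussian bound. Thus the eigenvalues satisfy $\sum_je^{-2(1+t)\lambda_j}\le3$. Finally, $e^{2(1+t)}\le120\kappa p$. ∎

**Lemma A.2.** *Any family of $\Lambda$-Lipschitz maps $G:\mathbb R^p\to\mathbb R^d$ with $\|G\|_{L^2(\nu)}\le\Lambda\sqrt d$ can be split into at most $(3k)^{dN}$ cells, within each of which $\|G-G'\|_{-1,\nu}^2\le8\Lambda^2d/k^2$.*

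*Proof.* The projections onto eigenvalues at most $k$ lie in a ball of radius $\Lambda\sqrt d$ and dimension at most $dN$. Cover it by $(3k)^{dN}$ balls of radius $\Lambda\sqrt d/k$. Within a cell, these eigenvalues contribute at most $4\Lambda^2d/k^2$. If $a_j\in\mathbb R^d$ are the coefficients of $G-G'$, the other eigenvalues contribute
$$\sum_{\lambda_j>k}\frac{|a_j|^2}{1+\lambda_j}\le\frac1{k^2}\int\|\nabla(G-G')\|_{\rm HS}^2\,d\nu\le\frac{4\Lambda^2d}{k^2}.\qquad∎$$

### A.2. The weak norm controls both coarse and fine scales

**Lemma A.3.** *If $F,F':\mathbb R^p\to\mathbb R^d$ are $\Lambda$-Lipschitz, then for $t>0$,*
$$W_2^2\big((F_\#\nu)_t,(F'_\#\nu)_t\big)\le(1+\Lambda^2/t)\,\|F-F'\|_{-1,\nu}^2.$$

*Proof.* Let $F_u=(1-u)F+uF'$ and $Y_u=F_u(Z)+\sqrt t\,\xi$, with $(Z,\xi)\sim\nu\otimes\gamma$. The law of $Y_u$ solves the continuity equation with velocity $v_u(y)=\mathbb E[(F'-F)(Z)\mid Y_u=y]$.

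For a bounded scalar function $\psi$, we have $|\nabla(\psi*\gamma_t)|^2\le t^{-1}\psi^2*\gamma_t$. So $\varphi=(\psi*\gamma_t)\circ F_u$ satisfies
$$\int(\varphi^2+|\nabla\varphi|^2)\,d\nu\le(1+\Lambda^2/t)\,\mathbb E\,\psi(Y_u)^2.$$
Also $\mathbb E[\psi(Y_u)v_u(Y_u)]=\int\varphi\,(F'-F)\,d\nu$. Duality in each coordinate gives $\mathbb E|v_u(Y_u)|^2\le(1+\Lambda^2/t)\|F-F'\|_{-1,\nu}^2$. The Benamou–Brenier bound $W_2\le\int_0^1\|v_u(Y_u)\|_2\,du$ concludes the proof. ∎

The *diameter* of a set of targets is the supremum of $\mathrm{KL}$ over its ordered pairs.

**Lemma A.4.** *Let $\nu$, $\pi=e^{-V}$ and $\pi'=e^{-V'}$ belong to a subset of $\mathcal L_\kappa$ of diameter at most $D$. For $h=1/(300\kappa^2)$,*
$$\mathrm{KL}(\pi\|\pi')\le\mathrm{KL}(\pi_h\|\pi'_h)+2\|\nabla V-\nabla V'\|_{-1,\nu}^2+D/4.$$

*Proof.* Let $s_t=\nabla\log\pi_t$ and $s'_t=\nabla\log\pi'_t$. The relative de Bruijn identity (Verdú, 2010) reads
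$$\mathrm{KL}(\pi\|\pi')=\mathrm{KL}(\pi_h\|\pi'_h)+\frac12\int_0^h\|s_t-s'_t\|_{L^2(\pi_t)}^2\,dt.\tag{2}$$

*Step 1: transfer to $\nu$.* Write $\pi(\cdot|y)$ for the law of $X\sim\pi$ given $X+\sqrt t\,\xi=y$. Its potential has Hessian between $t^{-1}-\kappa$ and $t^{-1}+\kappa$. By the Cramér–Rao and Brascamp–Lieb inequalities, its covariance lies between the inverses of these numbers. Since $-\nabla s_t=I/t-\operatorname{Cov}\pi(\cdot|y)/t^2$, we obtain for $t\le h$
$$-2\kappa I\preceq-\nabla^2\log\pi_t\preceq\kappa I,\tag{3}$$
and the same holds for $\pi'$ and $\nu$. Thus $s_t-s_t'$ is $4\kappa$-Lipschitz. As $W_2(\pi_t,\nu_t)\le W_2(\pi,\nu)\le\sqrt{2D}$,
$$\|s_t-s'_t\|_{L^2(\pi_t)}\le\|s_t-s'_t\|_{L^2(\nu_t)}+4\kappa\sqrt{2D}.$$

Put $Q_tg(y)=\int g\,d\nu(\cdot|y)$, and recall that $s_t(y)=-\int\nabla V\,d\pi(\cdot|y)$. The measure $\pi(\cdot|y)$ is $(2t)^{-1}$-strongly log-concave, so Talagrand's inequality gives
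$$|s_t(y)+Q_t\nabla V(y)|^2\le4t\kappa^2\,\mathrm{KL}\big(\nu(\cdot|y)\,\|\,\pi(\cdot|y)\big).$$
By the chain rule, the $\nu_t$-average of the last divergence is at most $D$. The same bound holds for $\pi'$. With $g=\nabla V-\nabla V'$, we conclude that
$$\|s_t-s'_t\|_{L^2(\pi_t)}\le\|Q_tg\|_{L^2(\nu_t)}+6\kappa\sqrt{2D}.\tag{4}$$

*Step 2: integration in time gains a derivative.* We claim that
$$\int_0^h\|Q_tg\|_{L^2(\nu_t)}^2\,dt\le2\|g\|_{-1,\nu}^2.\tag{5}$$
It suffices to treat scalar $g$. Take $\psi\in C_c^\infty((0,h)\times\mathbb R^d)$ with $\int_0^h\!\int\psi_t^2\,d\nu_t\,dt=1$, and set $w_t=\int_t^h\psi_u*\gamma_{u-t}\,du$. Then
$$\partial_tw+\tfrac12\Delta w=-\psi,\qquad\int_0^h\!\!\int\psi_t\,Q_tg\,d\nu_t\,dt=\int g\,w_0\,d\nu,\qquad\int w_0^2\,d\nu\le h.$$
For $E(t)=\int|\nabla w_t|^2d\nu_t$, differentiation and integration by parts give
$$E'(t)=\int\big(\|\nabla^2w_t\|_{\rm HS}^2+2\psi_tL_{\nu_t}w_t\big)\,d\nu_t.$$
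Bochner's formula and (3) give $\int(L_{\nu_t}w_t)^2d\nu_t\le\int\|\nabla^2w_t\|_{\rm HS}^2\,d\nu_t+\kappa E(t)$. Completing the square yields $E'\ge-\kappa E-\int\psi_t^2d\nu_t$. Since $E(h)=0$, we get $E(0)\le e^{\kappa h}$. Now $h+e^{\kappa h}\le2$, and (5) follows by duality.

Substituting (4) and (5) into (2) bounds its last term by $2\|g\|_{-1,\nu}^2+72\kappa^2hD$. ∎

### A.3. Proof of Theorem 3.1

*Initial diameter.* Every $\pi\in\mathcal L_\kappa$ has $\mathbb E_\pi|X|^2\le2d$ and $\mathbb E_\pi|\nabla V|^2=\mathbb E_\pi\Delta V\le\kappa d$. For any $\nu\in\mathcal L_\kappa$, it follows that
$$\|\nabla V\|_{L^2(\nu)}\le\sqrt{\kappa d}+\kappa W_2(\pi,\nu)\le4\kappa\sqrt d.$$
By (LSI), the diameter of $\mathcal L_\kappa$ is at most $13\kappa^2d$.

*One round.* Let $\mathcal C\subset\mathcal L_\kappa$ have diameter $D$, and choose any $\nu\in\mathcal C$. With $h$ as in Lemma A.4, set
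$$s=\lceil\log(48/h)\rceil,\qquad\delta=1/\lceil4\kappa^2k^2\rceil,\qquad J=s/\delta.$$
For $\pi=e^{-V}\in\mathcal C$, define $F_\pi(x_0,\xi_1,\dots,\xi_J)=x_J$ through
$$x_j=x_{j-1}-\delta\nabla V(x_{j-1})+\sqrt{2\delta}\,\xi_j.$$
This map is $\Lambda$-Lipschitz with $\Lambda=e^{\kappa s}\sqrt{1+2s}\le(2\kappa)^{C\kappa}$. The measure $\bar\nu=\nu\otimes\gamma^{\otimes J}$ belongs to $\mathcal L_\kappa$ in dimension $(J+1)d\le d^C$. Let $\mu^\pi=(F_\pi)_\#\bar\nu$.

Vempala & Wibisono (2019) prove that, under (LSI) and $\kappa$-smoothness, a step size $\delta\le1/(4\kappa^2)$ gives
$$\mathrm{KL}(\mu^\pi\|\pi)\le e^{-J\delta}\,\mathrm{KL}(\nu\|\pi)+8\delta d\kappa^2.$$
Consequently
$$W_2^2(\mu^\pi,\pi)\le2e^{-s}D+4d/k^2.\tag{6}$$
In particular $\|F_\pi\|_{L^2(\bar\nu)}\le8\kappa\sqrt d\le\Lambda\sqrt d$.

Apply Lemma A.2 to the maps $F_\pi$ under $\bar\nu$ and to the maps $\nabla V$ under $\nu$. The common refinement splits $\mathcal C$ into at most $\exp(d^{Ck})$ cells. Let $\pi,\pi'$ share a cell. Joint convexity of relative entropy gives $\mathrm{KL}(\pi_h\|\pi'_h)\le h^{-1}W_2^2(\pi_{h/2},\pi'_{h/2})$. The triangle inequality, (6) and Lemma A.3 then give
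$$\mathrm{KL}(\pi_h\|\pi'_h)\le\frac3h\Big[4e^{-s}D+\frac{8d}{k^2}+\Big(1+\frac{2\Lambda^2}h\Big)\frac{8\Lambda^2d}{k^2}\Big]\le\frac D4+(2\kappa)^{C\kappa}\frac d{k^2}.$$
By Lemma A.4, every cell has diameter at most $D/2+(2\kappa)^{C\kappa}d/k^2$.

*Iteration.* Repeat the round inside each cell, with a new reference $\nu$ taken from that cell. After $\lceil2\log_2k\rceil$ rounds, all diameters are at most $A_\kappa d/k^2$. The logarithm of the number of cells is still at most $d^{Ck}$, after increasing $C$. ∎

## B. From covers to samplers

**Proof of Theorem 3.2.** Let $k$ be the largest integer with $d^{Ck}\le n^{1/4}$, where $C\ge2$ is the constant of Theorem 3.1. Then $1\le k\le d$ and $k\ge c\log n/\log d$.

Replace each $\pi^j$ by a fixed representative of its cell. Replace $w_j$ by a weight $w_j'$ proportional to $\lceil\ell k^2w_j\rceil$, so that $w_j\le(1+k^{-2})w'_j$. Relative entropy is invariant under each $T_j$. By the log-sum inequality, the resulting mixture $q'$ satisfies
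$$\mathrm{KL}(\pi\|q')\le\varepsilon:=(A_\kappa d+1)/k^2.$$
The set $\mathcal Q$ of possible mixtures $q'$ satisfies
$$\log|\mathcal Q|\le\ell\big(d^{Ck}+B+\log(\ell k^2+1)\big)\le C\sqrt n.$$
Put the uniform prior on $\mathcal Q$, and let $q_i$ be the predictive density after $i$ samples. The chain rule gives
$$\sum_{i=0}^n\mathbb E\,\mathrm{KL}(\pi\|q_i)=\mathrm{KL}\Big(\pi^{\otimes(n+1)}\Big\|\frac1{|\mathcal Q|}\sum_{q'\in\mathcal Q}q'^{\otimes(n+1)}\Big)\le(n+1)\varepsilon+\log|\mathcal Q|.$$
By convexity, the average of the $q_i$ has risk at most $\varepsilon+Cn^{-1/2}\le C\varepsilon$. ∎

**Proof of Corollaries 3.4 and 4.2.** Suppose $\mathrm{KL}(\pi\|q)\le\varepsilon$. Let $w=\pi/q$, $W=e^{16(\varepsilon+1)}$ and $A=\{w\le W\}$. Since $\mathbb E_\pi(\log w)_+\le\varepsilon+1$, we have $q(A^c)\le\pi(A^c)\le1/16$. From any point of $A$, IMH accepts with probability at least $\pi(A)/W$.

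Run two chains, started from $q$ and from $\pi$, with the same proposals and uniform variables. The chain with the larger initial weight keeps the larger weight until it first accepts. At that step both chains accept and they meet. After $\lceil3W\rceil$ steps, the total variation error is therefore at most $1/8+e^{-45/16}<1/4$.

By Markov's inequality, Theorem 3.2 provides $\varepsilon=3(2\kappa)^{C\kappa}d(\log d/\log n)^2$ with probability $2/3$. The requirement $n\ge\lceil3W\rceil+1$ holds for $\log n=(2\kappa)^{C\kappa}d^{1/3}\log^{2/3}d$. The upper bounds on $\mathsf N$ follow directly from Theorem 3.2.

The lower bounds follow from Proposition 3.3, Theorem 4.1 and the consequences of (1). For mixtures, note that $\mathcal M_\kappa(\ell,\mathcal T)$ contains a diffeomorphic copy of $\mathcal L_\kappa$. ∎

## C. Sharpness of the log-Sobolev rate

Both lower bounds use the following form of Fano's inequality.

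**Lemma C.1.** *Let $n\ge d$ be large and let $\theta$ be random. Suppose that $\mathrm{KL}(\pi_\theta\|\pi_*)\le d$ for some fixed $\pi_*$. Suppose also that every fixed $q$ misses $\pi_\theta$ at level $\Delta$ with probability at least $1-e^{-n^3/4}$. Then every training rule with budget $n$ misses some $\pi_\theta$ at level $\Delta$ with probability at least $0.9$.*

*Proof.* The mutual information between $\theta$ and the output $q$ is at most $nd+n\log2$. Apply data processing to the event that $q$ does not miss $\pi_\theta$. Its probability is at most $(2nd+\log2)/(n^3/4)\le0.1$. ∎

**Proof of Proposition 3.3.** Let $k$ be the least even integer with $d^{k/4}\ge n^3$. Let $\sigma=\eta\sqrt d/k$, where $\eta\le1/10$ is a small absolute constant. In the stated range of $n$, we may assume that $k/\sqrt d$ is small and $\sigma\ge100$.

Call $\pi\propto e^U\gamma$ *admissible* if $U$ is smooth and even, with $\|\nabla^2U\|_{\rm op}\le0.01$. A fixed dilation maps all admissible densities into $\mathcal L_2$. They satisfy $\pi/\gamma\le1.01^{d/2}e^{|x|^2/200}$, so
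$$\int(\pi/\gamma)^2d\gamma\le e^{d/4}.\tag{7}$$

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ below $1/4$ and to $1$ above $1/2$. For a standard Gaussian tensor $\theta\in(\mathbb R^d)^{\otimes k}$, put
$$\Psi(x)=\chi(|x|/\sqrt d)\,(x/|x|)^{\otimes k},\qquad H_\theta=\langle\theta,\Psi\rangle.$$

*Step 1: curvature at a typical point.* For $j\le3$, the $j$th derivative of $\Psi$ has multilinear norm at most $C(k/d)^{j/2}$. To see this, let $u(s)=x/|x|$ along a unit-speed line in $\{|x|\ge\sqrt d/4\}$. Then
$$|\partial_s^ju^{\otimes k}|^2=\partial_s^j\partial_{s'}^j\langle u(s),u(s')\rangle^k\big|_{s'=s}\le Ck^jd^{-j},$$
because both first derivatives of the inner product vanish on the diagonal. Polarization and the product rule give the claim.

Fix $a\in\mathbb R^d$, and let $\widetilde\Psi(y)=\Psi(a+\sqrt{d/k}\,y)$. For $\rho>0$ and $|e|=1$, consider the remainders
$$\rho^{-2}\big[\widetilde\Psi(\rho e)-\widetilde\Psi(0)-\rho D\widetilde\Psi(0)e\big].$$
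They have norm at most $C\min(1,1/\rho)$, and their derivatives in $(\rho,e)$ are at most $C(1+\rho)$. They therefore have $\epsilon$-covers of size $(C/\epsilon)^{Cd}$. By Dudley's bound and Gaussian concentration, with probability at least $1-e^{-d}$,
$$|H_\theta(x)-H_\theta(a)-\nabla H_\theta(a)\cdot(x-a)|\le C_0\frac k{\sqrt d}|x-a|^2\quad\text{for all }x.$$
Let $G_\theta$ be the set of points $a$ with this property. It is symmetric.

*Step 2: an admissible target correlated with $H_\theta$.* We use the extension theorem of Wells (1973) and Le Gruyer (2009). If affine functions $(\tau_a)_{a\in G}$ satisfy $|\tau_a(x)-\tau_{a'}(x)|\le\beta(|x-a|^2+|x-a'|^2)$ for all $x,a,a'$, then some function with $2\beta$-Lipschitz gradient has tangent $\tau_a$ at each $a\in G$.

Apply this to the tangents of $\sigma H_\theta$ on $G_\theta$, then symmetrize and mollify. For small $\eta$ we obtain an admissible $\pi$ with $|U-\sigma H_\theta|\le1$ on $G_\theta$. With probability at least $1/2$,
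$$\gamma(G_\theta^c)\le e^{-d/2},\qquad\int_{G_\theta^c}e^{\sigma H_\theta}d\gamma\le1,\qquad\int_{|x|\ge\sqrt d/2}e^{\sigma H_\theta}d\gamma\ge\tfrac13e^{\sigma^2/2}.$$
The first two bounds follow from the Markov and Cauchy–Schwarz inequalities. For the third, let $\rho$ be a coordinate of a uniform unit vector. The ratio of the second moment to the squared mean is $\mathbb Ee^{\sigma^2\rho^k}\le(1-2\sigma^2/d)^{-1/2}\le1.01$, and Chebyshev's inequality applies.

Together with (7), these bounds give
$$\pi(H_\theta\le\sigma/4)\le e^{-d/8}+\frac{e^{2+\sigma^2/4}}{e^{\sigma^2/2}/3-1}<0.05.$$
For fixed $\pi$, the condition $\pi(H_\theta>\sigma/4)>0.95$ is open in $\theta$. So we can choose an admissible $\pi_\theta$ satisfying it, measurably and with countably many values, on a set of Gaussian measure at least $1/2$. Our prior is the Gaussian conditioned on that set.

*Step 3: a fixed proposal misses.* Fix $q$. Each $H_\theta(x)$ has variance at most one, so at least half of all tensors $\theta_0$ satisfy
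$$q(H_{\theta_0}\ge\sigma/8)\le2e^{-\sigma^2/128}.$$
By Gaussian isoperimetry, $\theta$ is within distance $d^{k/8}$ of such a $\theta_0$, except with prior probability $2\exp(-d^{k/4}/2)\le e^{-n^3/4}$.

Let $\Sigma=\mathbb E_{\pi_\theta}\Psi\Psi^\top$. The measure $\pi_\theta$ is centered and sub-Gaussian. For independent $X,X'\sim\pi_\theta$, this gives
$$\|\Sigma\|_{\rm HS}^2\le\mathbb E\big(16\langle X,X'\rangle/d\big)^{2k}\le(Ck/d)^k\le d^{-k/2}.$$
Hence $\|H_\theta-H_{\theta_0}\|_{L^2(\pi_\theta)}\le1$, and $\pi_\theta(H_{\theta_0}\ge\sigma/8)\ge0.95-64/\sigma^2\ge0.9$. Lemma C.1 applies with $\pi_*=\gamma$ and $\Delta=\sigma^2/200$. ∎

## D. Hard targets with a spectral gap

### D.1. Design of the target

Let $b$ be a large multiple of $6$. By Gallager (1963), there are $b/2$ subsets $e\subset\{1,\dots,b\}$, called checks, with the following properties. Each check has six elements, and each index belongs to three checks. For an absolute $\delta>0$, every nonempty $S$ with $|S|<\delta b$ meets some check in an odd number of elements.

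Define $m$, $M$ and $r$ by
$$\int_0^1e^{mp^2/2}dp=b,\qquad M=m\log m,\qquad r=\lfloor m^{1/5}\rfloor.$$
Then $2\log b\le m\le3\log b$ and $r^4=o(M)$. Also $be^{-cM}\to0$ for every fixed $c>0$.

Let $\mathcal K$ be the set of real positive semidefinite $r\times r$ matrices of trace one, with the Frobenius norm. Write $\lambda(P)$ for the top eigenvalue of $P$. Wherever this eigenvalue is separated from the others by a constant, it has first and second derivatives bounded independently of $r$. So does a local choice of its unit eigenvector. This applies on $\mathcal K\cap\{\lambda>0.6\}$.

Fix a smooth $f:\mathbb R\to[0,1]$ equal to $0$ below $0.7$ and to $1$ above $0.8$. Generate the following variables.

1. For each check $e$, draw $P_e\in\mathcal K$ independently with density proportional to $e^{M\|P\|^2}$. Let $u_e$ be a unit top eigenvector with a uniformly random sign.
2. Put $v_i=\bigotimes_{e\ni i}u_e\in\mathbb R^{r^3}$ and $\zeta_i=\prod_{e\ni i}f(\lambda(P_e))^2$. Draw the $p_i$ conditionally independently, with densities proportional to $e^{mp^2/2}$ on $[-\zeta_i,\zeta_i]$. Take $p_i=0$ if $\zeta_i=0$.
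3. Put $z_i=p_iv_i$ and $y_i=z_i+M^{-1/2}\xi_i$, with independent standard Gaussians $\xi_i$.

Let $\mu^0$ be the law of $(P,y)$. The signs of the $u_e$ are not part of the state. Let $\mu$ be $\mu^0$ conditioned on the event $\max_i|y_i|\le2$. Given any $(P,z)$, this event has probability at least $1-be^{-cM}\ge1/2$.

### D.2. The spectral gap

**Lemma D.1.** *Let $\beta>0$, and let $w>0$ satisfy $(\log w)'\le\sqrt\beta-\beta(s_*-s)$ on $[s_0,s_*)$. If $g$ is Lipschitz and $g(s_0)=0$, then $\int g^2w\le(30/\beta)\int g'^2w$.*

*Proof.* Put $x=\sqrt\beta(s_*-s)$ and $\psi=\min(x,2)$. Then
$$-\psi'-\psi\,w'/w\ge\sqrt\beta\,\big(\mathbf 1_{x<2}+(x-1)\psi\big)\ge\tfrac34\sqrt\beta.$$
Since $\int(g^2\psi w)'=0$, we get $\frac34\sqrt\beta\int g^2w\le4\int|gg'|w$. Apply the Cauchy–Schwarz inequality. ∎

For a function of $(P,u)$, we take gradients in $P$, with $u$ following $P$ continuously.

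**Lemma D.2.** *The pair $(P_e,u_e)$ satisfies a Poincaré inequality with constant $C/r$.*

*Proof.* First condition on $u$. Write $P=(1-s)uu^\top+R$, where $R$ acts on $u^\perp$ and $s=\operatorname{tr}R$. By Weyl's integration formula, the density of $R$ on the convex set $\{0\preceq R\preceq(1-s)I\}$ is proportional to
$$\det\big((1-s)I-R\big)\exp\big(M(1-s)^2+M\|R\|^2\big).$$
Let $s_0=M^{-1/2}$. The set $\{s\le2s_0\}$ has diameter at most $Cs_0$ in the variable $P$, and on it the density is within a constant factor of a log-concave one. A log-concave measure has Poincaré constant at most $C$ times its squared diameter (Bobkov, 1999). So for some constant $g_0$,
$$\mathbb E\big[(g-g_0)^2\mathbf 1_{s\le2s_0}\mid u\big]\le\frac CM\,\mathbb E\big[|\nabla g|^2\mid u\big].\tag{8}$$

Now consider a ray $R=sQ$ with $\operatorname{tr}Q=1$. It ends at $s_*=(1+\|Q\|_{\rm op})^{-1}\in[\frac12,1]$. The determinant decreases along the ray, and $\|Q\|^2\le\|Q\|_{\rm op}$. Including the polar Jacobian, the density $w$ along the ray therefore satisfies, for $s\ge s_0$,
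$$(\log w)'\le r^2/s-2M(s_*-s)\le\sqrt M-M(s_*-s).$$
The last inequality follows from $4r^2\le\sqrt M$, by treating $s\le1/4$ and $s\ge1/4$ separately.

Apply Lemma D.1 on each ray to $g-g_0$ times a linear cutoff that rises from $0$ at $s_0$ to $1$ at $2s_0$. The term from the derivative of the cutoff is controlled by (8). This gives $\operatorname{Var}(g\mid u)\le(C/M)\,\mathbb E[|\nabla g|^2\mid u]$.

Finally, $u$ is uniform on the sphere, whose Poincaré constant is $1/(r-1)$. Rotating $u$ at unit speed in a plane, and conjugating $P$ by the same rotation, carries the conditional laws into one another and moves $P$ at speed at most $2$. Thus $|\nabla_u\mathbb E[g\mid u]|\le2\,\mathbb E[|\nabla g|\mid u]$. The variance decomposition concludes the proof. ∎

**Lemma D.3.** *The Poincaré constant of $\mu$ is at most $C/r$.*

*Proof.* We first treat the law of $(P,z)$. The reflections $z_i\mapsto-z_i$ are commuting isometries that preserve it. Decomposition by parity is orthogonal both in $L^2$ and for the Dirichlet form. So it suffices to consider a centered smooth $g$ that is odd in $z_i$ for $i\in S$ and even in the other $z_i$.

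*Case $|S|\ge\delta b$.* Let $\phi(a)=\int_0^ae^{mp^2/2}dp$. For $i\in S$, the function $g$ is odd in $p_i$. Integrating its derivative from $0$ and using the Cauchy–Schwarz inequality gives
$$\mathbb Eg^2\le\phi(1)\Big(\int_0^\infty e^{-mp^2/2}dp\Big)\mathbb E|\nabla_{z_i}g|^2\le\frac{Cb}{\sqrt m}\,\mathbb E|\nabla_{z_i}g|^2.$$
Averaging over $i\in S$ gives the constant $C/(\delta\sqrt m)\le C/r$.

*Case $|S|<\delta b$.* Replace each $p_i$ by $a_i=|p_i|$. This changes neither $g^2$ nor $|\nabla g|^2$. Let $\bar g((P_e,u_e)_e)$ be the average over the $a_i$ of the resulting function.

The function $\bar g$ is centered. This is clear if $S$ is empty. Otherwise some check $e$ meets $S$ in an odd number of elements, and $u_e\mapsto-u_e$ reverses the sign of $\bar g$.

Lemma D.1 in the variable $\zeta_i-a_i$, together with tensorization, bounds the conditional variance by $(C/m)\,\mathbb E_a|\nabla g|^2$.

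To differentiate $\bar g$, put $\omega=\phi/\phi'$. If $a$ has density $\phi'/\phi(\zeta)$ on $[0,\zeta]$, integration by parts gives
$$\partial_\zeta\mathbb EG(a)=\mathbb E\big[G'(a)\,\omega(a)/\omega(\zeta)\big].$$
The quantity $\mathbb E\,\omega(a)^2/\omega(\zeta)^2$ is a continuous function of $\sqrt m\,\zeta$ alone. Its limits at $0$ and $\infty$ are $1/3$ and $1$, so it is bounded. Moreover $\zeta_i$ is $C$-Lipschitz, and $v_i$ has bounded derivatives wherever $\zeta_i>0$. Hence
$$|\nabla_{P_e}\bar g|^2\le C\,\mathbb E_a\Big[|\nabla_{P_e}g|^2+\sum_{i\in e}|\nabla_{z_i}g|^2\Big].$$
Each index belongs to three checks. Lemma D.2 and tensorization now give $\mathbb E\bar g^2\le(C/r)\,\mathbb E|\nabla g|^2$.

*Passage to $\mu$.* The conditioning changes the law of $(P,z)$ by a factor between $1/2$ and $2$, which preserves the bound up to a constant. Given $(P,z)$, the law of $y$ is a Gaussian restricted to a convex set, with Poincaré constant at most $1/M$. Under this kernel,
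$$|\nabla_z\mathbb Eg(P,y)|=M\,|\operatorname{Cov}(g,y)|\le(\mathbb E|\nabla_yg|^2)^{1/2}.$$
One more variance decomposition finishes the proof. ∎

### D.3. Smoothness

**Lemma D.4.** *On its convex support, $\mu=e^{-U}$ with $\nabla^2U\succeq-C_1MI$, for an absolute constant $C_1\ge1$.*

*Proof.* Let $t_i=\langle y_i,v_i\rangle$. Up to an additive constant,
$$U=-M\sum_e\|P_e\|^2+\sum_i\Big[\frac M2|y_i|^2-F_0(t_i,\zeta_i)+F_1(\zeta_i^2)\Big],$$
where
$$F_0(t,\zeta)=\log\int_{-1}^1e^{M\zeta ta-(M-m)\zeta^2a^2/2}\,da,\qquad F_1(w)=\log\int_{-1}^1e^{mwa^2/2}\,da.$$
The function $F_0$ is even in $t$ and constant when $\zeta=0$, so $U$ is well defined and smooth.

Each variable occurs in boundedly many terms. It therefore suffices to bound one term along a unit-speed line. There $t,\dot t,\ddot t,\ddot\zeta$ are bounded, and $\dot\zeta^2\le C\zeta$.

The function $F_1$ is convex with $0\le F_1'\le m/2$. So the second derivative of $F_1(\zeta^2)$ is at least $-Cm$. It remains to show that $\ddot F_0\le CM$.

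If $\zeta\le1/M$, the exponent in $F_0$ has first derivative $O(\sqrt M)$ and second derivative $O(M)$, which suffices. If $\zeta>1/M$, write
$$F_0=\frac{M^2t^2}{2(M-m)}-\log\zeta+\log\int_{-\zeta}^{\zeta}\exp\Big[-\frac{M-m}2\Big(p-\frac{Mt}{M-m}\Big)^2\Big]dp.$$
The last term is jointly concave in $(t,\zeta)$ by Prékopa's theorem. Thus $\nabla^2_{t,\zeta}F_0\preceq\operatorname{diag}(2M,\zeta^{-2})$. The definition of $F_0$ gives $|\nabla_{t,\zeta}F_0|\le CM$. By the chain rule, $\ddot F_0\le CM+\dot\zeta^2/\zeta^2\le CM$. ∎

Let $\tau=1/(2C_1M)$ and $\pi_*=\mu*\gamma_\tau$, where the convolution is taken in the affine span of the support. The posterior laws are $(2\tau)^{-1}$-strongly log-concave. The covariance formula used for (3), together with Lemma D.3, gives
$$\|\nabla^2\log\pi_*\|_{\rm op}\le1/\tau\le CM,\qquad\operatorname{Var}_{\pi_*}g\le\frac Cr\int|\nabla g|^2d\pi_*.\tag{9}$$

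### D.4. Exponentially many regions

Let $D(P)=\min_{|u|=1}\|P-uu^\top\|^2=\|P\|^2-2\lambda(P)+1$. Where all $D(P_e)<1/9$, the top eigenvalues are separated from the others. The quantities $t_i=\langle y_i,\bigotimes_{e\ni i}u_e\rangle$ are then locally smooth, and each is defined up to sign.

Take a smooth $\eta:\mathbb R\to[0,1]$ equal to $0$ below $1$ and to $1$ above $2$. On this region define
$$\Xi=\sum_e\eta(100D(P_e))^2+\sum_i\eta(|y_i|^2/9)^2+\sum_i\big(1-\eta(Mt_i^2)\big)^2,\qquad\chi=1-\eta(2\Xi),$$
and set $\chi=0$ elsewhere.

**Lemma D.5.** *The function $\chi$ is smooth, $|\nabla\chi|^2+\|\nabla^2\chi\|_{\rm op}\le CM$, and $\pi_*(\chi=1)\ge1/2$.*

*Proof.* On the support of $\chi$, we have $\Xi\le1$, $D(P_e)\le0.02$, $|y_i|^2\le18$ and $t_i^2\ge1/M$. There, each term of $\Xi$ is the square of a function with gradient $O(\sqrt M)$ and Hessian $O(M)$. Each variable occurs in boundedly many terms. Therefore $\|\nabla^2\Xi\|_{\rm op}\le CM$ and $|\nabla\Xi|^2\le CM\,\Xi$, which gives the derivative bounds.

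Since $\pi_*\le2\,\mu^0*\gamma_\tau$, we may ignore the conditioning when bounding the probability that $\Xi\ne0$. Shrinking $\mathcal K$ by the factor $10^{-3}$ toward a rank-one projector gives a set on which $\|P\|^2\ge0.998$. As $\|P\|^2\le\lambda(P)$ on $\mathcal K$,
$$\mathbb P(\lambda(P_e)\le0.99)\le10^{3r^2}e^{-0.008M}.$$
Mark the variables after convolution with primes. Outside an event of probability $be^{-cM}$, we have $\lambda(P_e)>0.99$, $\|P_e'-P_e\|\le0.01$ and $|y_i'|\le3$ for all $e$ and $i$. The first two conditions imply $D(P'_e)\le0.01$, $\zeta_i=1$ and $|\langle v_i,v_i'\rangle|\ge1/2$.

Condition on matrices satisfying them. Then $t_i'=\alpha p_i+\sqrt{\tau'}Z$, where $|\alpha|\ge1/2$, $\tau'=\tau+1/M\le2/M$, and $Z$ is standard normal. For $t^2\le2/M$, the density of $t_i'$ at $t$ is at most
$$\frac1{2b|\alpha|}\,\mathbb E\exp\Big(\frac{m(t+\sqrt{\tau'}Z)^2}{2\alpha^2}\Big)\le\frac Cb.$$
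By a union bound, all $t_i'^2\ge2/M$ except with probability $CM^{-1/2}$. So $\Xi=0$ with probability tending to one. ∎

On the support of $\chi$, the sign vector $(\operatorname{sign}t_i)_i$ is defined modulo flipping all the signs in a check. Its equivalence class is locally constant. The classes divide the support into regions, whose number is a power of two and is at least $2^{b/2}$. The reflections $y_i\mapsto-y_i$ preserve $\pi_*$ and $\chi$, and they permute the regions transitively.

Group the regions into $L\ge2^{b/2-1}$ pairs. For $\theta\in\{\pm1\}^L$, let $\psi_\theta$ equal $\theta_j\chi$ on one region of pair $j$, $-\theta_j\chi$ on the other, and zero off the support of $\chi$. Then
$$\rho_\theta=(1+\psi_\theta/2)\,\pi_*$$
is a probability density. By Lemma D.5 and the bounded perturbation principle, it satisfies (9) with larger absolute constants. By symmetry,
$$\int\psi_{\theta_0}\,d\rho_\theta=\frac{\langle\theta,\theta_0\rangle}{2L}\int\chi^2d\pi_*.\tag{10}$$

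### D.5. Proof of Theorem 4.1

Choose the least multiple $b$ of $6$ with $2^{b/2-1}\ge n^4$. The dimension of $\rho_\theta$ is $d'\le2br^3\le C\log n\log d$. Let $K=\lfloor d/d'\rfloor$. In the stated range of $n$, we may assume $K\ge10^4$.

Translate so that $\pi_*$ is centered, and dilate by $c\sqrt r$. Now $\pi_*$ and every $\rho_\theta$ have Poincaré constant at most one, and the mean of $\rho_\theta$ has norm at most one. The log-Hessians are bounded by
$$CM/r\le Cm^{4/5}\log m\le(\log d)^{5/6}.$$
Let $\pi_\theta$ be $\rho_\theta^{\otimes K}$, padded with standard Gaussian coordinates up to dimension $d$. Then $\pi_\theta\in\mathcal P_\kappa$. Its relative entropy with respect to the padded $\pi_*^{\otimes K}$ is at most $K\le d$.

Take $\theta$ uniform and fix $q$. Let $\mathcal D$ be the set of points for which no two of the $K$ blocks lie in the same pair of regions. Then $\pi_\theta(\mathcal D^c)\le K^2/L\le0.01$. Define
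$$A_{\theta_0}=\mathcal D\cap\Big\{\sum_{j=1}^K\psi_{\theta_0}(x_j)\ge K/8\Big\}.$$
For a fixed $x\in\mathcal D$ and a uniform $\theta_0$, the summands are independent, centered and bounded by one. By the Hoeffding and Markov inequalities, at least half of all $\theta_0$ satisfy $q(A_{\theta_0})\le2e^{-K/128}$.

By concentration on the cube, $\theta$ is within Hamming distance $L/8$ of such a $\theta_0$, except with probability $e^{-cL}\le e^{-n^3/4}$. In that case, (10) shows that each summand has mean at least $3/16$ under $\pi_\theta$. Hoeffding's inequality gives
$$\pi_\theta(A_{\theta_0})\ge0.99-e^{-K/512}\ge0.9.$$
So $q$ misses $\pi_\theta$ at level $K/200$, and Lemma C.1 completes the proof. ∎
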